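# A PROPORTIONAL KARZANOV-TYPE ALGORITHM THAT CONVERGES TO A MAXIMUM FLOW IN ACYCLIC NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Waissi's algorithm reaches a maximal flow in an acyclic network by pushing preflows from the source and pulling backflows into the sink. We ask what these two steps compute if no node is ever blocked, and each node divides its flow in the proportions left by the previous step, truncating at the capacities. In every acyclic network with positive real capacities the preflows converge, the backflows converge, and the arcwise minimum of the two limits is a maximum value flow. If the initial proportions are given by path counts, step $k$ yields a feasible flow with relative error at most $\sqrt{2\ln N/k}$, where $N$ is the number of source-to-sink paths. The resulting step count does not depend on the capacities, and its order is tight for this algorithm in the worst case. A version with simultaneous steps converges in value also in networks with cycles. The results extend the convergence of Sinkhorn's matrix scaling with inconsistent marginals from bipartite networks to networks of any depth.

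## INTRODUCTION

Waissi [1] gave a symmetric form of the maximal flow algorithms of Karzanov [2] and Tarjan [3]. A ForwardStep saturates arcs at the source and creates excesses. A BackwardStep saturates arcs at the sink and creates deficits. A node treats its arcs in any order, and a node that cannot be balanced is blocked permanently. The outcome is a maximal flow, so the phases of Dinic [4] are still needed to reach the maximum value.

It is suggested in [1] that the symmetry should favor flows of high value. Symmetry alone guarantees little: the example near the end of this paper gives a run that ends with value 1 when the maximum is $(n-2)/2$. This leads to the question studied here. *Can the alternation of preflows and backflows reach a maximum value flow by itself, with no residual network and no phases?*

It can, in the limit. The blocking of nodes is dropped, and each step divides the flow at a node in the proportions found on the arcs after the opposite step. The algorithm stores one number per arc and has no labels and no step size. The following is proved, for exact real arithmetic.

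1. In an acyclic network the flow values increase monotonically to the maximum. From the path-count start, $2\varepsilon^{-2}\ln N$ steps, and at least one, give relative error at most $\varepsilon$ (Theorem 1).
2. In an acyclic network the preflows and the backflows each have a limit, and the arcwise minimum of the limits is a maximum value flow. Every minimum cut separates the limiting excesses from the limiting deficits (Theorem 2).
3. The number of steps in the first result is tight up to a constant factor in the worst case (Theorem 3).
4. If the two steps are performed simultaneously, the flow into the sink tends to the maximum value even when the network has cycles (Theorem 4).

The next section reviews earlier work. It is followed by the notation, an informal description, and a statement of the algorithm. The proofs are in the Discussion, after which come an example and the conclusion.

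## SUMMARY OF RELATED ALGORITHMS

Consider a transportation network, consisting of a source, two layers of nodes and a sink, in which the middle capacities never bind. There our steps are the row and column normalizations of Sinkhorn [5], and much is known. Linial, Samorodnitsky and Wigderson [6] used the iteration to test for perfect matchings. Bounds of order $\varepsilon^{-2}$ for consistent marginals are given in [7,8]. For inconsistent marginals the iteration oscillates between two limits [9,10]. Aas [11] determined their structure, and Hayashi, Hirai and Sakabe [12] gave rates and related the limits to parametric minimum cuts. These are the closest earlier results. Their convergence proofs rest on alternating minimization between *two* convex sets.

In a deeper network each capacity contributes a further set, and our steps are cyclic entropy projections in the sense of Bregman [13]. His theory assumes that the sets have a common point. Here that would require one flow to saturate all source arcs and all sink arcs. The forward-backward scaling methods of Haasler et al. [14] likewise treat prescribed feasible demands. In the maximum flow problem the sets generally have no common point. For three or more such sets, even the cycles of Euclidean projections have no general variational characterization [15]. To our knowledge, convergence to a maximum flow has not been shown in this setting.

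Two ideas in the proofs are borrowed. Relative entropy to a solution is a standard potential for scaling and for proportional response [8,16]. The solution used here is a thin flow without resetting, introduced by Koch and Skutella [17] for dynamic traffic equilibria; thin flows seen from the sink appear in [18]. The new observation is that truncation at a capacity moves towards a thin flow once the iterate is rescaled by the thin-flow labels, and that one flow serves for both directions.

Other local rules include the queue balancing of Awerbuch and Leighton [19], proportional allocation with a step size in bipartite graphs [20], and two-way ant traffic for shortest paths [21]. Path counts were used for flows by Cohen [22]. No record in running time is claimed here, since faster algorithms of other kinds exist [23,24]. The advance is in the class of networks for which proportional scaling is shown to solve the problem, and in the sharp count of its steps.

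## NOTATION AND BACKGROUND

### The Network

Let $H=(V,R,\kappa,s,t)$ have $n$ nodes, $m$ arcs and finite real capacities $\kappa_e>0$. Parallel arcs are allowed. No arc enters $s$ or leaves $t$, and every node is reachable from $s$ and can reach $t$. These conditions can be met by deletions that do not change the maximum flow value $F>0$. The network is acyclic unless stated otherwise.

In formulas, the arc $e$ has tail $i$ and head $j$. It is a *source arc* if $i=s$ and a *sink arc* if $j=t$. Nodes other than $s,t$ are *inner*. The letter $\gamma$ denotes a simple directed $s$–$t$ path. There are $N$ such paths, and the longest has $L$ arcs.

### Preflows and Backflows

For an arc vector $g$, let $g_{in,i}$ and $g_{i,out}$ be its sums over the arcs entering and leaving $i$. A vector $0\le g\le\kappa$ is a *preflow* if $g_{in,i}\ge g_{i,out}$ at all inner nodes, a *backflow* if $g_{in,i}\le g_{i,out}$ at all inner nodes, and a *feasible flow* if it is both. The difference at a node is its *excess* in a preflow and its *deficit* in a backflow.

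The *mirror image* of a statement is obtained by reversing all arcs and exchanging $s$ and $t$.

### Relative Entropy

For $x\ge0$ and $y>0$ put
$$d(x,y)=x\ln(x/y)-x+y,\qquad d(0,y)=y.$$
This function is convex in $y$. We use three standard inequalities:
$$d(x,y)\ge(\sqrt x-\sqrt y)^2, \tag{1}$$
$$\sum_e d(x_e,y_e)\ge d\Big(\sum_e x_e,\sum_e y_e\Big), \tag{2}$$
$$d(F,v)\ge (F-v)^2/(2F)\qquad(0<v\le F). \tag{3}$$
The first follows from $\ln z\le z-1$ at $z=\sqrt{y/x}$. The second is the log-sum inequality. The third follows from $-\ln(1-\varepsilon)\ge\varepsilon+\varepsilon^2/2$.

## DESCRIPTION OF THE ALGORITHM

A ForwardStep fills the source arcs and visits the inner nodes in topological order. Each node offers its whole inflow to its outgoing arcs, in proportion to their current values. An arc accepts its offer up to its capacity. What is refused remains as excess and is not offered to other arcs. The result is a preflow. A BackwardStep is the mirror image and produces a backflow. Excesses and deficits are not carried into the next step.

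The algorithm starts from any positive vector $g^0$, of which only the proportions at inner nodes matter. The quality of the start is measured by
$$\Lambda=\max_\gamma\ \sum_{e\in\gamma,\ i\ne s}\ln\big(g^0_{i,out}/g^0_e\big).$$
The *path-count start* sets $g^0_e=N_j$, the number of paths from $j$ to $t$, with $N_t=1$. It is computed in one backward pass. Since $g^0_{i,out}=N_i$, the sum telescopes and $\Lambda\le\ln N$. The start $g^0\equiv1$ gives $\Lambda\le L\ln\delta$, where $\delta$ is the largest out-degree.

## THE ALGORITHM

The two steps alternate, beginning with a ForwardStep. Each turns $g^k$ into $g^{k+1}$.

### ForwardStep ($k$ even)

STEP 1. Set $g^{k+1}_e=\kappa_e$ on every source arc.

STEP 2. For each inner node $i$ in topological order, and each arc $e$ leaving $i$, set
$$g^{k+1}_e=\min\Big\{\kappa_e,\ g^{k+1}_{in,i}\,\frac{g^k_e}{g^k_{i,out}}\Big\}.$$

STEP 3. Record the value $v_{k+1}=g^{k+1}_{in,t}$.

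### BackwardStep ($k$ odd)

STEP 1. Set $g^{k+1}_e=\kappa_e$ on every sink arc.

STEP 2. For each inner node $j$ in reverse topological order, and each arc $e$ entering $j$, set
$$g^{k+1}_e=\min\Big\{\kappa_e,\ g^{k+1}_{j,out}\,\frac{g^k_e}{g^k_{in,j}}\Big\}.$$

STEP 3. Record the value $v_{k+1}=g^{k+1}_{s,out}$.

### Output

A balanced vector $h^k$ can be read off at any time. For even $k$, set $h^k_e=g^k_e$ on source arcs and then, in topological order,
$$h^k_e=h^k_{in,i}\,g^k_e/g^k_{i,out}. \tag{4}$$
For odd $k$ use the mirror image.

All $g^k$ are positive, so every division is defined. A step or an output takes $O(m)$ arithmetic operations and comparisons.

## DISCUSSION

Arguments are given for a ForwardStep, and their mirror images apply to a BackwardStep. For even $k$ write $b=g^k$ and $f=g^{k+1}$, and put $v_0=g^0_{s,out}$. On non-source arcs let
$$\pi_e=b_e/b_{i,out},\qquad a_e=\pi_e f_{in,i},\qquad\text{so that}\quad f_e=\min\{\kappa_e,a_e\}.$$
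On source arcs let $a_e=b_e$.

### Monotonicity

**Lemma 1.** For $k\ge1$, the vector $h^k$ is a feasible flow of value $v_k$, and $v_k\le v_{k+1}\le F$.

**Proof.** Let $k\ge 2$ be even. By (4), $h^k$ is balanced and has value $v_k$. We show by induction in topological order that $h^k\le b$ and $h^k\le f$. Both hold on source arcs. Suppose that they hold on the arcs entering $i$. Since $b$ is a backflow, $h^k_{in,i}\le b_{in,i}\le b_{i,out}$. Hence $h^k_e\le b_e\le\kappa_e$ on each arc leaving $i$. Also $h^k_e\le\pi_ef_{in,i}=a_e$, so $h^k_e\le f_e$.

Thus $h^k$ is feasible and $v_k=h^k_{in,t}\le f_{in,t}=v_{k+1}$. The mirror image covers odd $k$. ∎

### A Flow That Is Thin from Both Ends

The labels in the next lemma are used only in the analysis.

**Lemma 2.** Let $H$ be allowed to contain cycles. There are a maximum value flow $x^*$ with acyclic support and labels $\ell,r:V\to[0,1]$ with the following properties.

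(a) $\ell_s=r_t=0$, $\ell_t=r_s=1$, and all other labels are positive.

(b) On every arc, $x=x^*$ satisfies
$$x_e\le\ell_j\kappa_e,\qquad x_e=\ell_j\kappa_e\ \text{ if }\ell_i<\ell_j,\qquad x_e=0\ \text{ if }\ell_i>\ell_j, \tag{5}$$
$$x_e\le r_i\kappa_e,\qquad x_e=r_i\kappa_e\ \text{ if }r_j<r_i,\qquad x_e=0\ \text{ if }r_j>r_i. \tag{6}$$

(c) A node with $\ell_i<1$ is on the source side of every minimum cut. A node with $r_i<1$ is on the sink side of every minimum cut.

**Proof.** Call $x_e/\kappa_e$ the congestion of $e$. Among the maximum value flows choose $x^*$ so that the list of congestions, sorted in decreasing order, is lexicographically least. It exists by compactness. Its support is acyclic, since removing flow from a cycle would improve the list.

Let $\ell_j$ be the minimum, over paths from $s$ to $j$, of the largest congestion on the path, with $\ell_s=0$. Then
$$\ell_j\le\max\{\ell_i,\ x^*_e/\kappa_e\}. \tag{7}$$
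We claim that equality holds when $x^*_e>0$. Suppose not. Take a path $Q$ from $s$ to $j$ in the support of $x^*$ that ends with $e$. Its largest congestion $\mu$ is at least the right side of (7), so $\ell_j<\mu\le1$. Take a path $Q'$ from $s$ to $j$ with largest congestion $\ell_j$, and move a small amount of flow from $Q$ to $Q'$. The flow stays feasible and keeps its value. Congestions above $\mu$ do not change, and fewer arcs have congestion $\mu$. This contradicts the choice of $x^*$.

Conditions (5) follow from (7) and the claim. Every $s$–$t$ path contains a saturated arc, so $\ell_t=1$.

Suppose that $\ell_j=0$ for an inner node $j$. By (5) no flow enters $j$, so none leaves it. By (7) all successors of $j$ then have label 0. Continuing along a path to $t$ gives $\ell_t=0$, a contradiction.

If $\ell_i<1$, then $i$ is reached from $s$ by arcs not saturated by $x^*$. Such a path cannot leave the source side of a minimum cut.

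The choice of $x^*$ is unaffected by reversing the network. The mirror image therefore gives labels $r$ for the same $x^*$. ∎

Fix these labels. Call any maximum value flow satisfying (5) and (6) *thin*. A thin flow has $x_e=\ell_j\kappa_e>0$ on source arcs and $x_e=r_i\kappa_e>0$ on sink arcs.

**Lemma 3.** Let $x$ be thin, let $e$ be a non-source arc, and let $a>0$. Put $y=\ell_ia$ and $z=\ell_j\min\{\kappa_e,a\}$. Then
$$d(x_e,y)-d(x_e,z)\ge d(z,y)\ge0.$$
This also holds if $H$ has cycles.

**Proof.** By (5), the number $z$ lies between $x_e$ and $y$:

- If $\ell_i=\ell_j$, then $z=\min\{\ell_j\kappa_e,y\}$ and $x_e\le\ell_j\kappa_e$. So $z=y$ or $x_e\le z\le y$.
- If $\ell_i<\ell_j$, then $z=\min\{x_e,\ell_ja\}$. So $z=x_e$ or $y\le z\le x_e$.
- If $\ell_i>\ell_j$, then $x_e=0\le z\le y$.

Consequently
$$d(x_e,y)-d(x_e,z)-d(z,y)=(x_e-z)\ln(z/y)\ge0.\qquad∎$$

### The Potential

Define path weights
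$$P^k(\gamma)=\prod_{e\in\gamma}g^k_e\Big/\prod_{i\text{ inner on }\gamma}g^k_{i,out}\qquad(k\text{ even}),$$
and use $g^k_{in,i}$ in the denominator for odd $k$. By (4) these weights form a path decomposition of $h^k$, and their total is $v_k$.

For even $k$ we have $P^k(\gamma)=\prod_{e\in\gamma}a_e\big/\prod_{i\text{ inner on }\gamma}f_{in,i}$. Hence
$$\frac{P^{k+1}(\gamma)}{P^k(\gamma)}=\prod_{e\in\gamma}\frac{f_e}{a_e}. \tag{8}$$

Let $X$ be any path decomposition of any thin flow $x$, and put
$$D_k=\sum_\gamma d\big(X(\gamma),P^k(\gamma)\big)\ge0.$$

**Lemma 4.** For even $k\ge0$,
$$D_k-D_{k+1}\ \ge\sum_{e:\ i=s}d(x_e,b_e)+\sum_{e:\ i\ne s}d(\ell_jf_e,\ell_ia_e). \tag{9}$$
The mirror image holds for odd $k$. In particular, $D_k-D_{k+1}\ge d(F,v_k)$ for all $k\ge0$.

**Proof.** By (8),
$$D_k-D_{k+1}=\sum_e x_e\ln(f_e/a_e)+v_k-v_{k+1}. \tag{10}$$
Put $\lambda_s=1$ and $\lambda_i=\ell_i$ for $i\ne s$. For every arc define
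$$S_e=d(x_e,\lambda_ia_e)-d(x_e,\lambda_jf_e)=x_e\ln\frac{f_e}{a_e}+x_e\ln\frac{\lambda_j}{\lambda_i}+(\lambda_ia_e-\lambda_jf_e).$$
Sum over all arcs. The middle terms cancel, because $x$ is balanced and $\lambda_s=\lambda_t=1$. In the last terms the contributions of an inner node $i$ cancel, because its offers $a_e$ add up to $f_{in,i}$. What remains of them is $b_{s,out}-f_{in,t}=v_k-v_{k+1}$. Comparison with (10) gives
$$D_k-D_{k+1}=\sum_eS_e.$$

On a source arc, $\lambda_jf_e=\ell_j\kappa_e=x_e$, so $S_e=d(x_e,b_e)$. On the other arcs Lemma 3 applies. This proves (9), and the last assertion follows from (2). ∎

### The Number of Steps

**Theorem 1.** In an acyclic network, from any positive start, $h^k$ is a feasible flow whose value is nondecreasing in $k\ge1$ and satisfies
$$v_k\ge\Big(1-\sqrt{2\Lambda/k}\Big)F.$$

**Proof.** The values of $g^0$ on source arcs affect neither the run nor $\Lambda$. We may therefore take $g^0_e=x_e$ on these arcs, so that $v_0=F$. If $\gamma$ begins with $e$, then
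$$P^0(\gamma)\ge x_e\exp(-\Lambda)\ge X(\gamma)\exp(-\Lambda).$$
It follows that $D_0\le F\Lambda$. By Lemma 1, inequality (3) and Lemma 4,
$$k\,\frac{(F-v_k)^2}{2F}\le\sum_{p=1}^k d(F,v_p)\le D_1\le D_0\le F\Lambda.\qquad∎$$

**Corollary 1.** In an acyclic network with the path-count start, $h^k$ has value at least $(1-\varepsilon)F$ whenever $k\ge\max\{1,\,2\varepsilon^{-2}\ln N\}$. If there are no parallel arcs, $O(n/\varepsilon^2)$ steps suffice.

**Proof.** We have $\Lambda\le\ln N$. Without parallel arcs a path is determined by its set of inner nodes, so $N\le2^{n-2}$. ∎

### The Two Limits

**Theorem 2.** In an acyclic network, from any positive start, $h^k$ converges to a maximum value flow $h$. The preflows $g^{2k+1}$ and the backflows $g^{2k}$ converge to the vectors
$$f^\infty_e=h_e/\ell_j,\qquad b^\infty_e=h_e/r_i,$$
and
$$h_e=\min\{f^\infty_e,b^\infty_e\}\quad\text{on every arc.}$$
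The excesses of $f^\infty$ and the deficits of $b^\infty$ at inner nodes do not depend on the start. Every minimum cut has all inner nodes of positive excess on its source side and all inner nodes of positive deficit on its sink side.

**Proof.** The right side of (9) is summable over even $k$, and all the arc vectors involved are bounded. By (1), as $k\to\infty$ through even values,
$$b_e\to x_e\ \text{ on source arcs},\qquad \ell_jf_e-\ell_ia_e\to0\ \text{ on the other arcs}.$$
Take a subsequence of even $k$ along which $P^k,P^{k+1},\pi,a,f$ all converge. For the rest of the proof denote their limits by $P,P',\pi,a,f$. Let $h$ be the arc flow of $P$. By Theorem 1, $P$ and $P'$ have total $F$, and $h$ is a maximum value flow.

On source arcs $h_e=a_e=x_e=\ell_jf_e$. On the other arcs $h_e=\pi_eh_{in,i}$ and $\ell_jf_e=\ell_ia_e=\pi_e\ell_if_{in,i}$. Induction in topological order gives
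$$h_e=\ell_jf_e\ \text{ on all arcs},\qquad h_e=\ell_ia_e\ \text{ on non-source arcs}. \tag{11}$$

*The flow $h$ satisfies (5).* This is clear on source arcs. On another arc, $f_e=\min\{\kappa_e,a_e\}$, so $h_e\le\ell_j\kappa_e$. If $\ell_i>\ell_j$, then $\ell_ia_e=\ell_jf_e\le\ell_ja_e$ forces $h_e=0$.

If $\ell_i<\ell_j$, then $x_e>0$, so $X(\gamma)>0$ for some $\gamma$ through $e$. Since $D_k$ is bounded, $P(\gamma)>0$, and hence $h_e>0$. Now (11) gives $f_e<a_e$. Thus $f_e=\kappa_e$ and $h_e=\ell_j\kappa_e$.

*The flow $h$ satisfies (6).* Let $P(\gamma)>0$. Then $a_e>0$ along $\gamma$. The ratio $f_e/a_e$ is $1/\ell_j$ on the first arc and $\ell_i/\ell_j$ on the others. The product of these ratios is $1/\ell_t=1$, so $P'(\gamma)=P(\gamma)$ by (8). Since $P$ and $P'$ are nonnegative and have the same total, $P'=P$. Hence $P$ is also a limit along odd indices, and the mirror image of the preceding argument gives (6).

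*Convergence.* The flow $h$ is thin, so Lemma 4 applies with $X=P$. For this choice $D_k$ is nonincreasing and tends to 0 along the subsequence. Therefore $D_k\to0$. By (1), $P^k\to P$ and $h^k\to h$. Equation (11) now determines every cluster point of the preflows, so they converge to $f^\infty$. The backflows converge to $b^\infty$ by the mirror image.

*The minimum.* If $h_e=0$, both limits vanish on $e$. Otherwise take $\gamma$ through $e$ with $P(\gamma)>0$. By (5) and (6), $\ell$ is nondecreasing and $r$ is nonincreasing along $\gamma$. As $h$ has maximum value, it saturates some arc $(i',j')$ of $\gamma$, and there $\ell_{j'}=r_{i'}=1$. If this arc is $e$ or precedes $e$, then $\ell_j=1$. Otherwise $r_i=1$. In both cases $\min\{h_e/\ell_j,h_e/r_i\}=h_e$.

*The excesses.* By (5), the excess of $f^\infty$ at an inner node $i$ is
$$\sum_{e\text{ leaving }i}h_e\Big(\frac1{\ell_i}-\frac1{\ell_j}\Big)=\sum_{e\text{ leaving }i}\kappa_e\max\Big\{0,\frac{\ell_j}{\ell_i}-1\Big\}.$$
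This does not involve the start, and it is positive only if $\ell_i<1$. Lemma 2(c) and the mirror image complete the proof. ∎

In [1] it is a rule that no node is both preflow blocked and backflow blocked. Theorem 2 shows that the corresponding separation arises here in the limit without being imposed.

### Tightness

**Theorem 3.** Let $w\ge4$ be even and $\varepsilon=1/(2w)$. There are acyclic unit-capacity networks, with parallel arcs and arbitrarily large $N$, on which the algorithm with the path-count start needs at least $\varepsilon^{-2}(\ln N)/256$ steps to reach the value $(1-\varepsilon)F$.

**Proof.** Let $M=2^q\ge w$. Take nodes $A_i,B_i$ and arcs $(s,A_i)$, $(A_i,B_i)$, $(B_i,t)$ for $1\le i\le w$. For $i<w$, join $A_i$ to $B_{i+1}$ by a chain of $q$ consecutive pairs of parallel arcs. All capacities are 1. Then $F=w$ and $N=w+(w-1)M\le M^2$.

Let $y_i$ be the flow on $(A_i,B_i)$ and $z_i$ the flow through the $i$th chain, with $z_0=z_w=0$. Each $A_i$ distributes one unit in a ForwardStep, and each $B_i$ distributes one unit in a BackwardStep. So no arc between the $A$'s and the $B$'s is ever truncated. A ForwardStep divides each pair $(y_i,z_i)$ by its sum, and a BackwardStep divides each pair $(y_i,z_{i-1})$ by its sum.

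For $k\ge1$, let $c_1,\dots,c_w$ be the divisors used in step $k+1$. They add up to $w$, and $v_k=\sum_i\min\{1,c_i\}$. Hence
$$\sum_i|c_i-1|=2(w-v_k).$$
After step 1 we have $y_w=1$, and $y_i=1/(M+1)$, $z_i=M/(M+1)$ for $i<w$. Thus $w-v_1=M/(M+1)$, and Lemma 1 gives $\sum_i|c_i-1|\le2$ for all $k\ge1$.

Each $c_i$ is at most 2. For $k\ge2$ it is also at least $1/2$, because its pair had sum 1 after step $k-1$, and step $k$ divided each member by at most 2. So $\sum_i|\ln c_i|\le 2\sum_i|c_i-1|\le4$ in every step from the third on.

Fix $k\ge2$. Let $u_i$ be the sum of the logarithms of the divisors at $B_i$ in the BackwardSteps among steps $3,\dots,k$. Then $\sum_i|u_i|\le2k$. In step 2 the divisors at $B_2,\dots,B_{w-1}$ equal 1, and ForwardSteps preserve $z_i/y_i$. After step $k$, therefore,
$$z_i/y_i=M\exp(u_i-u_{i+1})\qquad(2\le i\le w-2). \tag{12}$$

Next, $w-v_k\ge z_i$ for every $i$. Indeed, after a ForwardStep the nodes $B_1,\dots,B_i$ receive $i-z_i$ in total. After a BackwardStep the nodes $A_{i+1},\dots,A_w$ send $w-i-z_i$ in total.

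Suppose that $v_k\ge(1-\varepsilon)F=w-\tfrac12$, which excludes $k=1$. Then all $z_i\le\frac12$, and so all $y_i\ge\frac12$. By (12), $u_{i+1}-u_i\ge\ln M$ for $2\le i\le w-2$. Put $p=(w-2)/2\ge w/4$. We obtain
$$2k\ \ge\ \sum_{i=2}^{p+1}(u_{i+p}-u_i)\ \ge\ p^2\ln M\ \ge\ \frac{w^2\ln N}{32}=\frac{\ln N}{128\,\varepsilon^2}.\qquad∎$$

### Networks with Cycles

A network with cycles has no topological order, but the two steps can be run at the same time. Keep two arc vectors, starting from $f^0=b^0=\theta\kappa$ with $0<\theta\le1$. The choice $\theta=1$ needs no information about the network. In one *round*, set $f^{k+1}_e=\kappa_e$ on source arcs and $b^{k+1}_e=\kappa_e$ on sink arcs, and otherwise
$$f^{k+1}_e=\min\Big\{\kappa_e,\ f^k_{in,i}\frac{b^k_e}{b^k_{i,out}}\Big\},\qquad b^{k+1}_e=\min\Big\{\kappa_e,\ b^k_{j,out}\frac{f^k_e}{f^k_{in,j}}\Big\}. \tag{13}$$
Put $C=\sum_e\kappa_e$ and $W=L\ln(1/\theta)+\theta C/F$.

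**Theorem 4.** Let $H$ be allowed to contain cycles. Under (13), both $f^k_{in,t}$ and $b^k_{s,out}$ converge to $F$. For every $K\ge1$ there is a feasible flow of value at least $(1-3\sqrt{W/K})F$ that lies arcwise below the average $\bar f=(f^1+\dots+f^K)/K$.

**Proof.** Let $x=x^*$ and
$$E_k=\sum_e\big[d(x_e,\ell_jf^k_e)+d(x_e,r_ib^k_e)\big]\ge0.$$
Assign the first term of each arc to its head and the second to its tail. By (2), the terms at $t$ add up to at least $d(F,f^k_{in,t})$, and those at $s$ to at least $d(F,b^k_{s,out})$.

At an inner node $u$ put $\rho=f^k_{in,u}/b^k_{u,out}$. The terms assigned to $u$ satisfy
$$\sum_{e\text{ into }u}d(x_e,\ell_uf^k_e)+\sum_{e\text{ out of }u}d(x_e,r_ub^k_e)=\sum_{e\text{ into }u}d(x_e,r_uf^k_e/\rho)+\sum_{e\text{ out of }u}d(x_e,\ell_u\rho b^k_e). \tag{14}$$
To see this, note that the second arguments add up to $\ell_uf^k_{in,u}+r_ub^k_{u,out}$ on both sides. From left to right they are multiplied by $r_u/(\rho\ell_u)$ on entering arcs and by the reciprocal on leaving arcs. The changes in the logarithmic parts cancel, because $x$ is balanced at $u$.

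The numbers $\rho b^k_e$ and $f^k_e/\rho$ are the offers in (13). By Lemma 3, the term of a leaving arc on the right of (14) is at least $d(x_e,\ell_jf^{k+1}_e)$. By the mirror image, the term of an entering arc is at least $d(x_e,r_ib^{k+1}_e)$. Summing over inner nodes accounts for all terms of $E_{k+1}$ except the $f$-terms of source arcs and the $b$-terms of sink arcs, which vanish. Hence
$$E_k-E_{k+1}\ge d(F,f^k_{in,t})+d(F,b^k_{s,out}). \tag{15}$$

By (5) and (6), each of the two terms of an arc in $E_0$ is at most $x_e\ln(1/\theta)+\theta\kappa_e$. The support of $x$ is acyclic, so $\sum_ex_e\le LF$. Thus $E_0\le2FW$. The right side of (15) is therefore summable, and (1) gives the two limits.

By convexity $d(F,\bar f_{in,t})\le2FW/K$, and (3) gives $\bar f_{in,t}\ge(1-2\sqrt{W/K})F$. At an inner node $f^{k+1}_{u,out}\le f^k_{in,u}$, so
$$\bar f_{u,out}-\bar f_{in,u}\le f^0_{in,u}/K.$$
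Decompose $\bar f$ into cycles and paths that run from nodes of net outflow to nodes of net inflow. The paths starting at inner nodes carry at most $\theta C/K\le FW/K$ in total. Since $\bar f\le\kappa$, the $s$–$t$ paths form a feasible flow of value at least $(1-2\sqrt{W/K}-W/K)F$. This proves the bound when $W\le K$. When $W>K$ the zero flow suffices. ∎

**Corollary 2.** If $C\le m^2F$ and $\theta=m^{-2}$, then $\lceil 9\varepsilon^{-2}(2L\ln m+1)\rceil$ rounds and one flow decomposition give a feasible flow of value at least $(1-\varepsilon)F$. The condition on $C$ can be arranged in any network, without changing $F$, by lowering capacities.

**Proof.** Here $W\le2L\ln m+1$. For the last assertion, let $\beta$ be the largest bottleneck capacity of an $s$–$t$ path, so that $\beta\le F\le m\beta$. Lower all capacities above $m\beta$ to $m\beta$. A maximum value flow with acyclic support remains feasible, and now $C\le m^2\beta\le m^2F$. ∎

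## EXAMPLE

Take nodes $s,A_1,B_1,\dots,A_w,B_w,t$ with $w\ge2$, one per layer and in this order. The arcs are $(s,A_i)$, $(A_i,B_i)$, $(B_i,t)$ and, for $i<w$, the cross arcs $(B_i,A_{i+1})$. All capacities are 1, so $F=w=(n-2)/2$.

The algorithm of [1] admits the following run. In the first ForwardStep each $B_i$ with $i<w$ chooses its cross arc, and $A_2,\dots,A_w$ become preflow blocked. In the BackwardStep all sink arcs are filled, the nodes $A_2,\dots,A_w$ cancel their source arcs, and $B_1,\dots,B_{w-1}$ become backflow blocked. In the next ForwardStep the latter nodes cancel their sink arcs. One path through all the nodes remains. It is a maximal flow of value 1.

This network has $N=w(w+1)/2$ paths, so by Corollary 1 the proportional algorithm reaches $(1-\varepsilon)w$ in $O(\varepsilon^{-2}\ln w)$ steps. For $w=2$ its first iterates from the path-count start are shown below. The four arcs not listed carry 1 throughout.

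| $k$ | Step | $(s,A_2)$ | $(B_1,A_2)$ | $(B_1,t)$ | $v_k$ |
|---|---|---|---|---|---|
| 1 | Forward | 1 | 1/2 | 1/2 | 3/2 |
| 2 | Backward | 2/3 | 1/3 | 1 | 5/3 |
| 3 | Forward | 1 | 1/4 | 3/4 | 7/4 |
| 4 | Backward | 4/5 | 1/5 | 1 | 9/5 |

Each step replaces the flow $z$ on the cross arc by $z/(1+z)$. Hence $v_k=2-1/(k+1)$, and the maximum is in general attained only in the limit.

## CONCLUSION

With proportional division and no blocking, the ForwardStep and the BackwardStep solve the maximum value flow problem in acyclic networks in the limit. The solution is the arcwise minimum of a preflow and a backflow. From the path-count start, the worst-case number of steps for relative error $\varepsilon$ is of order $\varepsilon^{-2}\ln N$, and the upper bound holds for all capacities. In networks with cycles the simultaneous version converges in value, and its averages contain nearly maximum flows. Convergence of its individual arc values is not claimed.

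One variant remains open. A node could offer the flow refused by a saturated arc to its other arcs, as the balancing attempts in [1] do. Lemma 3 does not cover that rule, and we do not know whether it obeys the same bound.

## REFERENCES

1. G.R. Waissi, A new Karzanov-type $O(n^3)$ max-flow algorithm, *Math. Comput. Modelling* **16** (1992).
2. A.V. Karzanov, Determining the maximal flow in a network by the method of preflows, *Soviet Math. Dokl.* **15** (1974).
3. R.E. Tarjan, A simple version of Karzanov's blocking flow algorithm, *Oper. Res. Lett.* **2** (1984).
4. E.A. Dinic, Algorithm for solution of a problem of maximum flow in networks with power estimation, *Soviet Math. Dokl.* **11** (1970).
5. R. Sinkhorn, A relationship between arbitrary positive matrices and doubly stochastic matrices, *Ann. Math. Statist.* **35** (1964).
6. N. Linial, A. Samorodnitsky and A. Wigderson, A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents, *Combinatorica* **20** (2000).
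7. J. Altschuler, J. Weed and P. Rigollet, Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration, *Proc. NIPS* (2017).
8. D. Chakrabarty and S. Khanna, Better and simpler error analysis of the Sinkhorn–Knopp algorithm for matrix scaling, *Math. Program.* **188** (2021).
9. I. Csiszár and G. Tusnády, Information geometry and alternating minimization procedures, *Statist. Decisions*, Suppl. 1 (1984).
10. C. Gietl and F.P. Reffel, Accumulation points of the iterative proportional fitting procedure, *Metrika* **76** (2013).
11. E. Aas, Limit points of the iterative scaling procedure, *Ann. Oper. Res.* **215** (2014).
12. K. Hayashi, H. Hirai and K. Sakabe, Finding Hall blockers by matrix scaling, arXiv:2204.07425.
13. L.M. Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, *USSR Comput. Math. Math. Phys.* **7** (1967).
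14. I. Haasler, A. Ringh, Y. Chen and J. Karlsson, Scalable computation of dynamic flow problems via multimarginal graph-structured optimal transport, *Math. Oper. Res.* **49** (2024).
15. J.-B. Baillon, P.L. Combettes and R. Cominetti, There is no variational characterization of the cycles in the method of periodic projections, *J. Funct. Anal.* **262** (2012).
16. L. Zhang, Proportional response dynamics in the Fisher market, *Theoret. Comput. Sci.* **412** (2011).
17. R. Koch and M. Skutella, Nash equilibria and the price of anarchy for flows over time, *Theory Comput. Syst.* **49** (2011).
18. S. Rosner, M. Schröder and L. Vargas Koch, Nash flows over time with tolls, arXiv:2510.13518.
19. B. Awerbuch and T. Leighton, A simple local-control approximation algorithm for multicommodity flow, *Proc. FOCS* (1993).
20. S. Agrawal, M. Zadimoghaddam and V. Mirrokni, Proportional allocation: simple, distributed, and diverse matching with high entropy, *Proc. ICML* (2018).
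21. S. Garg, K. Shiragur, D.M. Gordon and M. Charikar, Distributed algorithms from arboreal ants for the shortest path problem, *Proc. Natl. Acad. Sci. USA* **120** (2023).
22. E. Cohen, Approximate max-flow on small depth networks, *SIAM J. Comput.* **24** (1995).
23. T. Mai, R. Peng, A.B. Rao and V.V. Vazirani, Concave flow on small depth directed networks, arXiv:1704.07791.
24. L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, arXiv:2203.00671.
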